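\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{A Harmonic Law for the Local Speed of Smooth Time-invariant Spectrum Pool Negotiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile operators (OPs) can support inter-operator device-to-device (D2D) communication by negotiating their contributions to a common spectrum pool. Cho, Koufos, J\"antti and Kim stabilize this negotiation by letting each OP tune a Jacobi-play update to the slope of its own best response. In this paper, we determine how much speed such private tuning can deliver. We consider all time-invariant protocols with finite recall that treat the OPs alike, are differentiable at equilibrium, and are tuned continuously to each OP's own utility. Speed is measured by the asymptotic relaxation time near an interior equilibrium, in the worst case over utilities that are the sum of a concave private term and a concave pool term. For $N$ OPs and condition number $K=N^m$, the best Jacobi play has relaxation time $N^m$, and momentum with a common filter cannot go below $N^{m/2}$. We prove that for $m\ge1$ the optimum is $N^{(1/2+o(1))H(m)}$ as $N\to\infty$, uniformly in $m$, where $H(m)=1+\frac12+\dots+\frac1m$, interpolated linearly between integers. The lower bound holds for every recall length, and an explicit family of filters attains it. Thus private tuning gains at most a constant factor over $\sqrt K$ when $K\le N$, while for fixed $N$ it makes the relaxation time polylogarithmic in $K$. Without continuity of the tuning, the exponent is unchanged for $m\le2$ and can at most be halved for larger $m$.
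\end{abstract}

\section{Introduction}
A direct link between two devices with different subscriptions needs spectrum that both devices are allowed to use. In co-primary spectrum sharing, the operators (OPs) provide it by placing a part of their licensed bands in a pool. Since they are competitors, they keep their utilities private and exchange only proposals. Each exchange costs signaling, so the rate at which the proposals settle matters.

In \cite{Cho2015}, a negotiation between two OPs is solved by best responses. In \cite{Cho2017}, Cho, Koufos, J\"antti and Kim treat $N$ OPs. They show that the Nash equilibrium (NE) is unique when every best response has slope $J_i\in(-1,0)$. They also show that Jacobi play (JP) has all its eigenvalues inside the unit circle when each OP chooses a smoothing parameter
\begin{equation}\label{eq:cho}
0<\kappa_i<\frac{2}{1+(N-1)|J_i|}.
\end{equation}
The distinctive feature of \eqref{eq:cho} is \emph{private tuning}: every OP adapts its dynamics to a slope that nobody else knows, and every mixture of OPs must be stable. However, \cite{Cho2017} does not determine how fast a privately tuned negotiation can be, in particular when the OPs remember earlier proposals.

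The pool is a privately provided public good \cite{BBV}, and the need to damp best responses is classical in oligopoly theory \cite{Theocharis,Fisher}. Dynamics in which each player knows only its own utility are called uncoupled \cite{HM}. In \cite{Toonsi}, uncoupled dynamics with memory are related to decentralized and simultaneous stabilization. The question there is which equilibria can be learned, and not at what rate.

Rates are well understood for time-invariant methods with common coefficients. On quadratic problems with condition number $K$, the heavy-ball method \cite{Polyak} has relaxation time $\sqrt K$. In \cite{UPS,Wu}, this is shown to be optimal for any amount of memory, by means of the gain margin theory of \cite{Tannenbaum,KT}. These are the closest results to ours, and we borrow their reduction of a convergence rate to analytic interpolation. They assume that the filter does not depend on the uncertain curvature, which excludes private tuning. The spectral bounds for $p$-step methods in \cite{ASS}, extended to games in \cite{Ibrahim}, allow more general coefficients, but they are of order $K^{1/p}$ and fade as the memory grows. We also use two ideas from control theory. The first is that stabilizing several plants at once forces an analytic function to omit values \cite{Blondel}. The second is that a heterogeneous network can be certified through the convex hull of its agents' frequency responses \cite{LV}. Our construction exploits the difference between that convex hull and the averages of exactly $N$ responses.

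All our results concern the asymptotic rate near an interior NE. They apply to time-invariant protocols with finite recall that treat the OPs alike and are differentiable at the NE. Let $K=N^m$ be the condition number of the class of games, and let $H(m)$ be the harmonic number, interpolated linearly. The contributions are the following.
\begin{itemize}
\item For $m\ge1$, every protocol with continuous tuning has worst-case relaxation time at least $N^{(1/2-o(1))H(m)}$, however long its recall.
\item A continuously tuned protocol attains $N^{(1/2+o(1))H(m)}$. For $K=N^2$, for instance, the best JP gives $N^2$, heavy ball gives $N$, and the optimum is $N^{3/4+o(1)}$.
\item For $K\le N$, the optimum is of order $\sqrt K$. For fixed $N$ and large $K$, it lies between two positive powers of $\ln K$.
\item If the tuning may be discontinuous, the exponent stays the same for $m\le2$, and at least half of it remains for larger $m$.
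\end{itemize}
To our knowledge, neither the harmonic lower bound nor the matching construction has appeared before.

Section II defines the games and the protocols. Section III passes to the frequency domain and evaluates the known schemes. Section IV gives the lower bound, the algorithm and the main result, Proposition~\ref{prop:main}. Section V illustrates the exponents, and Section VI concludes. The proofs are collected in the Appendix.

\section{System model and problem formulation}
\subsection{System model}
There are $N\ge2$ OPs. The $i$-th OP contributes a spectrum fraction $\beta_i\in[0,1]$ to the pool $\beta=\sum_i\beta_i$ and has utility
\begin{equation}\label{eq:U}
U_i=v_i(\beta_i)+w_i(\beta).
\end{equation}
The term $v_i$ accounts for the users served in the OP's own band, and $w_i$ for those served in the pool. Both utilities of \cite{Cho2017} have this form when mode selection is fixed and all inter-operator pairs use the pool, as in the numerical study there.

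Fix $B>0$. A utility is \emph{admissible} if $v_i$ and $w_i$ are twice continuously differentiable, $v_i''<0$, and the curvature ratio
\[
b_i=w_i''(\beta)/v_i''(\beta_i)
\]
always lies in $(0,B]$. A game is admissible if all its utilities are. At an interior NE, the slope of the best response is $J_i=-b_i/(1+b_i)$. Thus $B$ quantifies the condition $-1<J_i<0$. It is large when an OP cares mostly about the pool, or when its private utility is nearly linear.

Dividing the $i$-th first-order condition by $v_i''$ and linearizing gives the matrix $I+\boldsymbol b\boldsymbol 1^T$, whose eigenvalues are $1$ and $1+\sum_ib_i$. We therefore call
\[
K=1+NB
\]
the \emph{condition number}. Throughout, $L=\ln N$ and $m=(\ln K)/L$.

\subsection{Problem formulation}
A \emph{protocol} $\Pi$ with recall $R$ assigns to each admissible utility $U$ a map $F_U$ with values in $[0,1]$. The OPs update in parallel:
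\begin{equation}\label{eq:protocol}
\beta_i^{(t+1)}=F_{U_i}\Big(\big(\beta_i^{(t-j)},\boldsymbol\beta_{-i}^{(t-j)}\big)_{j=0}^{R-1}\Big).
\end{equation}
Here $\boldsymbol\beta_{-i}$ is the vector of the opponents' proposals. The protocol and its recall may depend on $N$ and $B$ in any way. We require two properties.
\begin{enumerate}
\item[(P1)] $F_U$ is unchanged when the opponents are relabelled.
\item[(P2)] If $\boldsymbol\beta'$ is an interior NE of an admissible game, then at the constant history $\boldsymbol\beta'$ the map $F_{U_i}$ takes the value $\beta_i'$ and is differentiable.
\end{enumerate}
The protocol is \emph{continuously tuned} if the derivative in (P2) depends continuously on $\boldsymbol\beta'$ and on $(v_i,w_i)$ in the $C^2$ norm. An example with $R=1$ is JP,
\[
\beta_i^{(t+1)}=(1-\kappa_i)\beta_i^{(t)}+\kappa_i\,BR_i(\boldsymbol\beta_{-i}^{(t)}),
\]
where $BR_i$ is the best response and $\kappa_i$ is a continuous function of the current $b_i$.

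As in \cite{Cho2017}, we judge a protocol by its eigenvalues. The update \eqref{eq:protocol} maps histories of length $R$ to histories of length $R$. Let $\rho(\Pi)$ be the supremum of the spectral radius of its Jacobian over all interior NEs of admissible games. The \emph{relaxation time} is
\[
T(\Pi)=\frac{1+\rho(\Pi)}{1-\rho(\Pi)},
\]
with $T(\Pi)=\infty$ if $\rho(\Pi)\ge1$. If $\rho(\Pi)<1$, every interior NE attracts nearby histories with asymptotic factor at most $\rho(\Pi)$ per round \cite[Sec.~10.1]{OR}. For large $T$, the slowest mode needs about $T/2$ rounds to shrink by a factor $e$.

Let $T^*=T^*(N,K)$ be the infimum of $T(\Pi)$ over continuously tuned protocols of any finite recall. Let $T^\circ\le T^*$ be the infimum over all protocols. Our problem is to determine $T^*$. The answer involves
\[
H(x)=\int_0^x\frac{ds}{\lceil s\rceil},\qquad x\ge0.
\]
This function is increasing, concave and $1$-Lipschitz, and $H(n)=1+\frac12+\dots+\frac1n$ at integers. It satisfies $H(x)\ge\ln(1+x)$, and $H(x)\le1+\ln x$ for $x\ge1$.

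\section{Frequency-domain model}
\subsection{Feasible families}
Let $\D$ be the open unit disc and let $0<\rho<1$. Consider functions $f_b$, $0<b\le B$, that are holomorphic on $\D$ and real on $(-1,1)$. We call the family \emph{$\rho$-feasible} if
\begin{gather}
f_b(0)=1,\qquad f_b(\rho)=1+Nb,\label{eq:interp}\\
f_{b_1}(\zeta)+\dots+f_{b_N}(\zeta)\ne0\label{eq:nonzero}
\end{gather}
for all $\zeta\in\D$ and all indices, with repetitions allowed. We call it continuous if $f_b(\zeta)$ is jointly continuous in $(b,\zeta)$.

The function $f_b$ encodes the frequency response of an OP with ratio $b$. The first condition in \eqref{eq:interp} expresses causality, and the second that the NE is a rest point. Condition \eqref{eq:nonzero} says that no mixture of OPs has a slow mode.

\begin{lemma}\label{lem:red}
(i) If $\rho(\Pi)<\rho<1$, there is a $\rho$-feasible family. It is continuous if $\Pi$ is continuously tuned.

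(ii) If there is a continuous $\rho$-feasible family indexed by the closed interval $[0,B]$, then $T^*\le(1+\rho)/(1-\rho)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

\subsection{Jacobi play and common filters}
\begin{proposition}\label{prop:jp}
Every protocol with recall one has $T(\Pi)\ge K$. JP with $\kappa_i=2(1+b_i)/(K+1)$ satisfies \eqref{eq:cho} and has $T(\Pi)=K$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:jp}.
\end{proof}

Thus a well-tuned JP cannot be improved without memory. The next remark restates the known heavy-ball optimum \cite{UPS,Wu} in our notation.

\begin{remark}\label{rem:hb}
Suppose that all OPs react to the pool through one filter, scaled by their own $b_i$. Then $f_b=1+(b/B)(f_B-1)$, and \eqref{eq:nonzero} says that $f_B$ omits $(-\infty,0]$. Hence $\sqrt{f_B}$ has positive real part, and the Schwarz lemma gives $\sqrt K\le(1+\rho)/(1-\rho)$. Equality holds for $f_B=((1+\zeta)/(1-\zeta))^2$. So the optimum for common filters is $\sqrt K$, and $T^*\le\sqrt K$ by Lemma~\ref{lem:red}(ii).
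\end{remark}

\section{Optimal speed of convergence}
\subsection{Lower bound}
Under private tuning, a ratio $f_b/f_{b'}$ need not omit the negative axis. A mixture of two kinds of OPs forces it to omit only the points $-k/(N-k)$, $1\le k\le N-1$. The next lemma shows that these points restrict the ratio almost as much as the whole axis does, as long as it stays well between $1/N$ and $N$. Put $x_k=\ln(k/(N-k))$.

\begin{lemma}\label{lem:fence}
There are absolute constants $c_0,C_0>0$ such that the following holds with $\eta(\Delta)=C_0e^{-c_0\Delta}$. Let $u$ be holomorphic on $\D$ and real on $(-1,1)$, and let it omit $x_k\pm\mathrm i\pi$ for $1\le k\le N-1$. If $\zeta\in(-1,1)$ and $|u(\zeta)|\le L$, then
\[
\tfrac14(1-\zeta^2)\,|u'(\zeta)|\le1+\eta\big(L-|u(\zeta)|\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fence}.
\end{proof}

The harmonic series now arises as follows. View the numbers $\ln f_b(\tanh(\tau/4))$ as particles on a line, moving in time $\tau$. They start together, and at time $2\ln T$ they fill an interval of length $\ln K=mL$. By Lemma~\ref{lem:fence}, particles closer than about $L$ separate at speed at most about one. While the interval has length between $(n-1)L$ and $nL$, its ends are joined by $n$ such links, so it grows at speed at most about $n$. The $n$-th stage therefore takes time about $L/n$ or more.

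To state the bound for discontinuous tuning as well, let
\[
H^\circ(m)=\int_0^m\frac{ds}{\min\{2\lfloor s\rfloor+1,\lceil m\rceil\}}.
\]
Then $H^\circ(m)\ge H(m)/2$, and $H^\circ(m)=H(m)$ for $m\le2$.

\begin{proposition}\label{prop:lower}
For every $0<\ell\le L$,
\[
2\ln T^*\ge\frac{\ell H(m)}{1+\eta(L-\ell)},\qquad
2\ln T^\circ\ge\frac{\ell H^\circ(m)}{1+\eta(L-\ell)}.
\]
If $K\le N$, then also $2\ln T^\circ\ge\ln K-(C_0/c_0)(K/N)^{c_0}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{A distributed algorithm attaining the bound}
Numbers in an open half-plane cannot sum to zero. In a sum of only $N$ numbers, it is enough that the large ones lie in the half-plane, since the others cannot outweigh them. We use this freedom through a single entire function, whose zeros are placed at the times when the stages above begin.

\begin{lemma}\label{lem:P}
There is an absolute constant $C_1>0$ with the following property. Let $0<\delta\le1$, $\ell=L+C_1\ln(2/\delta)$, and
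\begin{equation}\label{eq:P}
P(y)=\prod_{j=0}^\infty\big(1+y\,e^{-\ell H(j)}\big).
\end{equation}
Then $P$ is entire, $P(1)<4$, and
\[
\sum_{i=1}^N\frac{P(\lambda_iy)}{P(\lambda_i)}\ne0
\]
whenever $\lambda_1,\dots,\lambda_N\in[0,1]$ and $|\arg y|\le\pi-\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:P}.
\end{proof}

Let $y_*>1$ solve $P(y_*)=KP(1)$. An OP with ratio $b$ finds $\lambda(b)\in[0,1]$ from $P(\lambda y_*)=(1+Nb)P(\lambda)$ and uses the response
\begin{equation}\label{eq:f}
f_b(\zeta)=\frac{P(\lambda(b)\,y(\zeta))}{P(\lambda(b))},\quad
y(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2-2\delta/\pi}.
\end{equation}
Define $\rho\in(0,1)$ by $y(\rho)=y_*$, and let $\mu_j(b)$ be the coefficient of $q^{j+1}$ in the Taylor series of $f_b(\rho q)/N$. Algorithm~\ref{alg} implements this response with a sufficiently long recall $R$. An OP needs only $N$, $B$, its own utility, its last proposal and the past pool sizes.

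\begin{algorithm}[t]
\caption{Update of the $i$-th OP in round $t$}\label{alg}
\begin{algorithmic}[1]
\State $b\gets w_i''(\beta^{(t)})/v_i''(\beta_i^{(t)})$
\State $z\gets\beta_i^{(t)}-\big(v_i'(\beta_i^{(t)})+w_i'(\beta^{(t)})\big)/v_i''(\beta_i^{(t)})$
\State $z\gets z-\sum_{j=1}^{R-1}\mu_j(b)\big(\beta^{(t-j)}-\beta^{(t)}\big)$
\State $\beta_i^{(t+1)}\gets\min\{1,\max\{0,z\}\}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
With $\delta$ and $\ell$ as in Lemma~\ref{lem:P},
\[
2\ln T^*\le\frac{\ell H(m)+\ln4}{1-\delta/\pi}.
\]
Algorithm~\ref{alg} meets this bound up to an arbitrarily small error when $R$ is large enough.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{The harmonic law}
\begin{proposition}\label{prop:main}
There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $K=N^m>1$, the following hold.

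(a) If $m\le1$, then $e^{-C(K/N)^c}\sqrt K\le T^\circ\le T^*\le\sqrt K$.

(b) If $m\ge1$, then
\[
\big|\ln T^*-\tfrac12H(m)\ln N\big|\le C\,H(m)\ln\ln(3N).
\]

(c) If $m\ge1$, then $\ln T^\circ\ge H^\circ(m)\big(\tfrac12\ln N-C\ln\ln(3N)\big)$.

(d) If $m\ge1$, then $(1+m)^{c\ln N}\le T^\circ\le T^*\le(1+m)^{C\ln N}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (b) says that $T^*=N^{(1/2+o(1))H(m)}$, uniformly in $m\ge1$. By (b) and (c), the same holds for $T^\circ$ when $1\le m\le2$. By (d), for fixed $N$ both times grow like powers of $\ln K$, in the sense that they lie between two such powers. In particular, the condition $-1<J_i<0$ alone gives no uniform rate to any protocol of our class, even for two OPs.

\begin{remark}\label{rem:roles}
A few distinguished roles, such as a leader, do not lower the exponent. Suppose that the OPs follow different rules satisfying (P2), each depending on the OP's own proposals and the pool sizes. If $N'\ge2$ of them share one assignment $U\mapsto F_U$, then Proposition~\ref{prop:lower} holds with $N'$ and $1+N'B$ in place of $N$ and $K$. Hence, for $m\ge1$ and continuous tuning, $N^{o(1)}$ roles still require $N^{(1/2-o(1))H(m)}$. See Appendix~\ref{app:roles}.
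\end{remark}

\section{Numerical illustration}
Table~\ref{tab} evaluates the exponents proved above. The three schemes differ at once, but private tuning improves on the exponent of a common filter only for $m>1$. For $N\le K\le N^2$, the optimum is $(KN)^{1/4}$, up to a power of $\ln N$. Since $H(11/3)=2$, the optimal relaxation time is sublinear in $N$ for fixed $m<11/3$ and superlinear for fixed $m>11/3$. These exponents describe large $N$. For a handful of OPs the error term in Proposition~\ref{prop:main}(b) is not small, and part (d) is the relevant statement.

\begin{table}[t]
\centering
\caption{Exponent of $N$ in the relaxation time for $K=N^m$}\label{tab}
\begin{tabular}{lccccc}
\hline
$m$ & 1 & 2 & 3 & 4 & 10\\
\hline
Best JP & 1 & 2 & 3 & 4 & 10\\
Best common filter & 1/2 & 1 & 3/2 & 2 & 5\\
Best continuous tuning & 1/2 & 3/4 & 11/12 & 25/24 & 1.464\\
\hline
\end{tabular}
\end{table}

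\section{Conclusions}
We determined how far the privately tuned negotiation of \cite{Cho2017} can be accelerated near an interior NE, among time-invariant, differentiable and continuously tuned protocols with finite recall that treat the OPs alike. At condition number $N^m$, $m\ge1$, the exponent $m$ of JP can be lowered to $H(m)/2$ and no further. The result concerns asymptotic local rates, in the worst case over admissible utilities. We have not bounded the recall, the transients or the basin of attraction of Algorithm~\ref{alg}. The lower bound does not cover rules that use a clock, or non-differentiable rules such as bisection. The exact exponent remains open for discontinuous tuning with $m>2$, and for protocols in which every OP has its own role.

\appendix
\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}
Let $\xi_i$ be the deviation of $\beta_i$ from an NE, and let $\xi=\sum_i\xi_i$. Consider a linear recursion
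\begin{equation}\label{eq:lin}
\xi_i^{(t+1)}=\sum_{j=0}^{R-1}\big(\alpha_j(b_i)\,\xi_i^{(t-j)}-\mu_j(b_i)\,\xi^{(t-j)}\big),
\end{equation}
and put
\[
D_b(q)=1-\sum_j\alpha_j(b)q^{j+1},\quad M_b(q)=\sum_j\mu_j(b)q^{j+1}.
\]
A number $z\ne0$ is an eigenvalue exactly when \eqref{eq:lin} has a nonzero solution proportional to $z^t$. This happens exactly when $q=1/z$ is a zero of
\begin{align}
\chi&=\det\big(\operatorname{diag}(D_{b_i})+(M_{b_i})_i\boldsymbol 1^T\big)\nonumber\\
&=\prod_iD_{b_i}+\sum_iM_{b_i}\prod_{k\ne i}D_{b_k}.\label{eq:chi}
\end{align}

(i) For $0<b\le B$, define the admissible test utility
\[
U^b=-\tfrac12\beta_i^2+\tfrac12(1+Nb)\beta-\tfrac12b\beta^2.
\]
Every game $(U^{b_1},\dots,U^{b_N})$ has the NE $(\frac12,\dots,\frac12)$. By (P1), the derivatives of $F_{U^b}$ at this history with respect to different opponents agree at each lag. So the linearization has the form \eqref{eq:lin}, and the coefficients of the $i$-th OP depend only on $b_i$. Under continuous tuning they are continuous in $b_i$.

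For small $s$, let an OP with utility $U^b$ play $\frac12-bs$, and let each opponent play $\frac12+(1+b)s/(N-1)$. The pool is $N/2+s$, so the first-order condition of this OP holds. Adding suitable linear terms to the opponents' utilities makes the profile an interior NE of an admissible game. By (P2), $F_{U^b}$ equals $\frac12-bs$ at this constant history. Differentiating at $s=0$ gives $-b=-b\sum_j\alpha_j-\sum_j\mu_j$, that is,
\begin{equation}\label{eq:dc}
M_b(1)=b\,D_b(1).
\end{equation}

Since $\rho(\Pi)<\rho$, no polynomial \eqref{eq:chi} vanishes in $|q|<1/\rho$. When all $b_i$ equal $b$, we have $\chi=D_b^{N-1}(D_b+NM_b)$. As $N\ge2$, the polynomial $D_b$ has no zero there either. Define
\[
f_b(\zeta)=1+N\,M_b(\zeta/\rho)/D_b(\zeta/\rho).
\]
Then \eqref{eq:interp} follows from $M_b(0)=0$ and \eqref{eq:dc}. Also $\sum_if_{b_i}=N\chi/\prod_iD_{b_i}$, which gives \eqref{eq:nonzero}. Continuity of the coefficients gives continuity of the family.

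(ii) Fix $\rho'\in(\rho,1)$. The function $G_b(q)=(f_b(\rho q)-1)/N$ is holomorphic in $|q|<1/\rho$, with $G_b(0)=0$ and $G_b(1)=b$. By \eqref{eq:nonzero} and compactness, $|1+\sum_iG_{b_i}(q)|$ has a positive minimum over $|q|\le1/\rho'$ and $b_i\in[0,B]$.

For $1\le j<R$, let $\mu_j(b)$ be the coefficient of $q^{j+1}$ in $G_b$, and put $\mu_0(b)=b-\sum_{j=1}^{R-1}\mu_j(b)$. These coefficients are real and continuous in $b$. Cauchy's estimates on a circle of radius between $1/\rho'$ and $1/\rho$ show that $M_b\to G_b$ as $R\to\infty$, uniformly in $b$ and in $|q|\le1/\rho'$. Hence, for large $R$, no polynomial $1+\sum_iM_{b_i}$ vanishes in $|q|\le1/\rho'$.

Run Algorithm~\ref{alg} with these coefficients. It satisfies (P1). At an interior NE, the quantities $v_i'+w_i'$ and $\beta^{(t-j)}-\beta^{(t)}$ vanish and are differentiable, and their multipliers are continuous. So the update fixes the NE and is differentiable there, and the clipping is inactive nearby. Line 2 linearizes to $-b_i\xi^{(t)}$. The whole update therefore linearizes to \eqref{eq:lin} with $\alpha_j=0$. The protocol is continuously tuned, and $\rho(\Pi)\le\rho'$ by \eqref{eq:chi}. Finally, let $\rho'\downarrow\rho$.\qed

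\subsection{Proof of Proposition~\ref{prop:jp}}\label{app:jp}
Give every OP the test utility $U^B$. For $R=1$, equation \eqref{eq:dc} gives $D_B=1-\alpha q$ and $M_B=B(1-\alpha)q$ for some real $\alpha$. The eigenvalues are $\alpha$ and $1-K(1-\alpha)$. If both have modulus at most $\rho<1$, then
\[
K(1-\rho)\le K(1-\alpha)\le1+\rho.
\]
Hence $T(\Pi)\ge K$.

The stated JP linearizes to $\xi_i^{(t+1)}=\alpha\xi_i^{(t)}-(1-\alpha)b_i\xi^{(t)}$, with $\alpha=(K-1)/(K+1)$. Its eigenvalues are $\alpha$ and $1-(1-\alpha)(1+\sum_ib_i)$, and the latter lies in $[-\alpha,\alpha]$. So $T(\Pi)=K$. The upper limit in \eqref{eq:cho} equals $2(1+b_i)/(1+Nb_i)$, which exceeds $\kappa_i$.\qed

\subsection{Proof of Lemma~\ref{lem:fence}}\label{app:fence}
We use Landau's theorem in the following form \cite[Ch.~1]{Ahlfors}. There is an absolute constant $A$ such that every holomorphic $g$ on $\D$ that omits $0$ and $1$ and has $|g(0)|\le1$ satisfies $|g'(0)|\le A$. Composing with an affine map and a disc automorphism, we see that if $u$ omits $p\ne p'$ and $|u(\zeta)-p|\le|p-p'|$, then
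\begin{equation}\label{eq:landau}
(1-|\zeta|^2)|u'(\zeta)|\le A|p-p'|.
\end{equation}
By a real disc automorphism, it suffices to prove the lemma at $\zeta=0$. Put $\Delta=L-|u(0)|\ge0$.

Consecutive points $x_k$ differ by at most $2\ln2$, and $x_{N-1}=-x_1\ge L-\ln2$. So some $x_k$ is within $\ln2$ of $u(0)$. Taking $p,p'=x_k\pm\mathrm i\pi$ gives $|u'(0)|\le2\pi A$. This settles the case $\Delta<32$ if $C_0$ is large enough.

Let $\Delta\ge32$ and $\epsilon=4e^{-\Delta/2}$. The map $x\mapsto1/(1+e^{-x})$ sends $x_k$ to $k/N$. On $I=\{|x|\le L-\Delta/2\}$, its derivative is at least $e^{-|x|}/4\ge1/(\epsilon N)$. Hence every closed subinterval of $I$ of length $\epsilon$ contains some $x_k$.

Consider the rectangle
\[
\Omega=\{z:|\re z-u(0)|<\Delta/4,\ |\im z|<\pi\}.
\]
For $z\in\Omega$, let $d=d(z)=\pi-|\im z|+\epsilon$, so that $\epsilon<d<4$. The intervals $[\re z,\re z+\epsilon]$ and $[\re z-2d,\re z-d]$ lie in $I$. On the nearer of the two lines $\im=\pm\pi$, choose omitted points $p$ and $p'$ with real parts in the first and second interval. Then $|z-p|\le d\le|p-p'|\le3d$. By \eqref{eq:landau}, whenever $u(\zeta)\in\Omega$,
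\[
(1-|\zeta|^2)|u'(\zeta)|\le3A\,d(u(\zeta))\le12A.
\]

Follow any radius of $\D$, parametrized by $s=\operatorname{artanh}|\zeta|$. Until $u$ leaves $\Omega$, it moves at speed at most $12A$, and $\ln d(u)$ changes at rate at most $3A$. Reaching a vertical side therefore needs $s\ge\Delta/(48A)$. Reaching a horizontal side needs $s\ge\ln(\pi/\epsilon)/(3A)\ge\Delta/(48A)$. So $|\im u|<\pi$ on the disc of radius $r=\tanh(\Delta/(48A))$.

The function $\tanh((u(r\zeta)-u(0))/4)$ thus maps $\D$ into $\D$ and fixes $0$. The Schwarz lemma gives
\[
\tfrac14|u'(0)|\le\coth\big(\Delta/(48A)\big)\le1+C_0e^{-c_0\Delta},
\]
with $c_0=1/(24A)$ and $C_0$ large enough.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Let $\rho(\Pi)<\rho<1$, and take the family of Lemma~\ref{lem:red}(i). It suffices to prove each bound for
\[
\tau_*=2\ln\frac{1+\rho}{1-\rho},
\]
and then to let $\rho\downarrow\rho(\Pi)$.

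By \eqref{eq:nonzero}, $f_b$ has no zeros. Let $u_b$ be its logarithm with $u_b(0)=0$, which is real on $(-1,1)$. Put $X_b(\tau)=u_b(\tanh(\tau/4))$. Then
\[
X_b(0)=0,\qquad X_b(\tau_*)=\ln(1+Nb).
\]
Since $(N-k)f_b+kf_{b'}\ne0$, the difference $u_b-u_{b'}$ omits all points $x_k\pm\mathrm i\pi$. Lemma~\ref{lem:fence} gives
\begin{equation}\label{eq:speed}
|X_b'-X_{b'}'|\le1+\eta\big(L-|X_b-X_{b'}|\big)
\end{equation}
whenever $|X_b-X_{b'}|\le L$. In particular, particles at distance at most $\ell$ have relative speed at most $V=1+\eta(L-\ell)$. Fix $\epsilon\in(0,B)$ and put $\Lambda=\ln(K/(1+N\epsilon))$, so that $\Lambda\to mL$ as $\epsilon\to0$.

\emph{Continuous tuning.} Let
\[
W(\tau)=\max_{\epsilon\le b\le B}X_b(\tau)-\min_{\epsilon\le b\le B}X_b(\tau).
\]
Then $W(0)=0$ and $W(\tau_*)=\Lambda$. By continuity and Cauchy's formula, $X_b'(\tau)$ is bounded on $[\epsilon,B]\times[0,\tau_*]$, so $W$ is Lipschitz.

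Take $\tau\in(0,\tau_*)$ at which $W$ is differentiable. If $W(\tau)=0$, then $W'(\tau)=0$. Otherwise, let $b$ attain the maximum and $b'$ the minimum. The function $W-(X_b-X_{b'})$ is nonnegative and vanishes at $\tau$, so $W'=X_b'-X_{b'}'$ there. By the intermediate value theorem, there are particles dividing $[X_{b'}(\tau),X_b(\tau)]$ into $\lceil W/\ell\rceil$ equal parts. Adding \eqref{eq:speed} over these parts gives
\[
W'\le V\lceil W/\ell\rceil.
\]
Since $1/\lceil x\rceil$ is a supergradient of $H$ at $x>0$, the Lipschitz function $\ell H(W/\ell)$ has derivative at most $V$ almost everywhere. Thus $V\tau_*\ge\ell H(\Lambda/\ell)$. Let $\epsilon\to0$ and use $mL/\ell\ge m$.

\emph{Arbitrary tuning.} Let $n=\lceil m\rceil$. Keep only $n+1$ particles, with indices in $[\epsilon,B]$, whose final positions have equal gaps $\Lambda/n$. At time $\tau$, sort them and let $W$ be the sum of $\min\{\text{gap},\ell\}$ over the $n$ gaps. Then $W(0)=0$ and $W(\tau_*)=\min\{\Lambda,n\ell\}$.

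The trajectories are real analytic. So, apart from finitely many times, we can use a locally constant order of the particles, and the set of gaps smaller than $\ell$ is locally constant. These gaps join the particles into $\nu\ge1$ clusters, of lengths $d_1,\dots,d_\nu$, and
\[
W=\textstyle\sum_kd_k+(\nu-1)\ell.
\]
Cross each cluster from left to right, always jumping to the last particle within distance $\ell$. Two successive jumps cover more than $\ell$, so the $k$-th cluster needs at most $2\lfloor d_k/\ell\rfloor+1$ jumps. The total number of jumps is at most
\[
2\big(\lfloor W/\ell\rfloor-\nu+1\big)+\nu\le2\lfloor W/\ell\rfloor+1,
\]
and it is also at most $n$. Adding \eqref{eq:speed} over the jumps gives $W'\le V\min\{2\lfloor W/\ell\rfloor+1,n\}$. Integrating as before,
\[
V\tau_*\ge\ell\int_0^{\min\{\Lambda/\ell,\,n\}}\frac{ds}{\min\{2\lfloor s\rfloor+1,n\}}.
\]
As $\epsilon\to0$, the upper limit tends to a number at least $m$. Hence $V\tau_*\ge\ell H^\circ(m)$.

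\emph{The case $K\le N$.} The difference $X_B-X_\epsilon$ travels from $0$ to $\Lambda\le L$. By \eqref{eq:speed} and $1/(1+\eta)\ge1-\eta$,
\[
\tau_*\ge\int_0^\Lambda\frac{dx}{1+\eta(L-x)}\ge\Lambda-\frac{C_0}{c_0}\Big(\frac KN\Big)^{c_0}.
\]
Let $\epsilon\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:P}}\label{app:P}
Put
\[
s_0=2\ln\frac{16}\delta,\qquad
E=\int_{-\infty}^\infty\frac{e^{|s|/2}\,ds}{\max\{e^{|s|}-1,\sin\delta\}}.
\]
Splitting the integral at $|s|=\sin\delta$ and $|s|=1$ shows that $E=O(\ln(2/\delta))$. So we can choose the absolute constant $C_1$ such that
\begin{equation}\label{eq:ell}
\ell\ge s_0+2E+\ln(32N/\delta).
\end{equation}
In particular $\ell\ge2$, so $e^{-\ell H(j)}\le(j+1)^{-2}$. Hence $P$ is entire, and $1\le P(\lambda)\le(\sinh\pi)/\pi<4$ for $\lambda\in[0,1]$.

\emph{Step 1: a piecewise linear model.} Let
\begin{equation}\label{eq:Y}
Y(t)=\sum_{j\ge0}\max\{t-\ell H(j),0\}.
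\end{equation}
It has slope $n$ between $\ell H(n-1)$ and $\ell H(n)$, an interval of length $\ell/n$. Therefore $Y(\ell H(x))=\ell x$ for $x\ge0$, and $Y'=\lceil Y/\ell\rceil$ away from the corners.

Fix $h\ge0$ and let $Z(t)=Y(t+h)-Y(t)\ge0$. Since $\lceil a+a'\rceil\le\lceil a\rceil+\lceil a'\rceil$, we have almost everywhere
\begin{equation}\label{eq:Z}
0\le Z'\le\lceil Z/\ell\rceil\le1+Z/\ell.
\end{equation}
Monotonicity, Gronwall's inequality and $\ell\ge2$ then give
\begin{equation}\label{eq:gron}
Z'(t-s)\le\big(1+Z(t)/\ell\big)e^{|s|/2}
\end{equation}
for almost all $s\in\mathbb R$. The same bound holds with $Y$ in place of $Z$.

\emph{Step 2: comparison of two responses.} Fix $\theta\in[0,\pi-\delta]$. Let $\psi(s)$ be the principal logarithm of $1+e^{s+\mathrm i\theta}$, and let $g(s)=\psi'(s)-\boldsymbol 1_{s>0}$. Direct computation gives $\im g\ge0$, $\int\im g=\theta$, and
\[
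|g(s)|=\frac1{|1+e^{|s|+\mathrm i\theta}|}\le\frac1{\max\{e^{|s|}-1,\sin\delta\}}.
\]
We have $\psi(x)=\max\{x,0\}+\int_{-\infty}^xg$. Summing over $x=t-\ell H(j)$ shows that
\[
Y(t)+\int g(s)Y'(t-s)\,ds
\]
is a logarithm of $P(e^{t+\mathrm i\theta})$. The interchange of sum and integral is justified by \eqref{eq:gron} for $Y$. Hence $P(e^{t+\mathrm i\theta})/P(e^{t+h+\mathrm i\theta})=e^{-\Xi}$, where
\[
\Xi=Z(t)+\int g(s)Z'(t-s)\,ds.
\]

Suppose first that $Z(t)\le\ell-s_0$. By \eqref{eq:Z}, $Z$ has slope at most one until it reaches $\ell$. So $Z'\le1$ on $(-\infty,t+s_0]$. Using \eqref{eq:gron} on the remaining range,
\[
0\le\im\Xi\le\theta+\int_{s_0}^\infty2e^{-s}\cdot2e^{s/2}\,ds=\theta+\frac\delta2\le\pi-\frac\delta2.
\]
Suppose next that $Z(t)>\ell-s_0$. By \eqref{eq:gron} and \eqref{eq:ell},
\begin{align*}
\re\Xi&\ge Z(t)(1-E/\ell)-E\\
&\ge\ell-s_0-2E\ge\ln(32N/\delta).
\end{align*}

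Consequently, if $\arg y=\theta$ and $0<\lambda\le\lambda_1$, the ratio $P(\lambda y)/P(\lambda_1y)$ lies in one of the two closed sets
\begin{align*}
\mathcal A&=\{re^{-\mathrm i\phi}:r\ge0,\ 0\le\phi\le\pi-\delta/2\},\\
\mathcal B&=\{z:|z|\le\delta/(32N)\}.
\end{align*}
By continuity, this also holds for $\lambda=0$.

\emph{Step 3: the sum.} By conjugation, we may assume $\arg y\ge0$. Let $\lambda_1$ be the largest of the $\lambda_i$. If $\lambda_1=0$, the sum equals $N$. Otherwise, multiply it by $e^{\mathrm i(\pi/2-\delta/4)}/P(\lambda_1y)$. The first term then has real part
\[
\sin(\delta/4)/P(\lambda_1)>\delta/32.
\]
Every term whose ratio lies in $\mathcal A$ has nonnegative real part. The other terms have total modulus at most $\delta/32$, because $P(\lambda_i)\ge1$. So the real part of the sum is positive.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
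Since $y_*>1$, each factor of $P(\lambda y_*)/P(\lambda)$ is strictly increasing in $\lambda$. The product rises continuously from $1$ to $K$ on $[0,1]$. So $\lambda(b)$ is well defined and continuous on $[0,B]$.

The map $y(\zeta)$ sends $\D$ into the sector $|\arg y|<\pi-\delta$, with $y(0)=1$ and $y(\rho)=y_*$. Thus the family \eqref{eq:f} is continuous and real on $(-1,1)$, and it satisfies \eqref{eq:interp}. It satisfies \eqref{eq:nonzero} by Lemma~\ref{lem:P}. Lemma~\ref{lem:red}(ii), whose proof uses Algorithm~\ref{alg}, gives
\[
2\ln T^*\le\frac{\ln y_*}{1-\delta/\pi}.
\]
Comparing \eqref{eq:P} with \eqref{eq:Y} gives $Y(\ln y_*)\le\ln P(y_*)\le\ln(4K)$. Since $H$ is increasing and $1$-Lipschitz, and $\ell\ge L$,
\[
\ln y_*\le\ell H\big(\ln(4K)/\ell\big)\le\ell H(m)+\ln4.
\]
This proves the bound.\qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
Part (a) follows from the last claim of Proposition~\ref{prop:lower} and from Remark~\ref{rem:hb}.

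Let $m\ge1$, so that $H(m)\ge1$. Proposition~\ref{prop:upper} with $\delta=1/(1+L)$ gives
\[
2\ln T^*\le H(m)\big(L+O(\ln\ln(3N))\big),
\]
with an absolute implied constant. This is the upper bound in (b).

For $N$ larger than an absolute constant, use Proposition~\ref{prop:lower} with $\ell=L-(\ln L)/c_0$. Then $\eta(L-\ell)=C_0/L$, and
\[
\frac{\ell}{1+\eta(L-\ell)}\ge L-\frac{\ln L}{c_0}-C_0.
\]
This proves the lower bounds in (b) and (c). For the remaining values of $N$, they follow from $T^*\ge T^\circ\ge1$ once $C$ is large enough.

The upper bound in (d) follows from (b) and $H(m)\le1+\ln m$. The lower bound follows from Proposition~\ref{prop:lower} with $\ell=L$ and from $H^\circ(m)\ge\frac12\ln(1+m)$.\qed

\subsection{Proof of Remark~\ref{rem:roles}}\label{app:roles}
Give the other $N-N'$ OPs the test utility $U^{\epsilon}$. Every rule linearizes as in \eqref{eq:lin}, with its own coefficients, and satisfies \eqref{eq:dc}. Let $\chi_0$ be the polynomial \eqref{eq:chi} formed from these other OPs alone, and let $D_0$ be the product of their polynomials $D$. For the $N'$ OPs with the shared rule,
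\[
\chi=\Big(\chi_0+D_0\sum_{i=1}^{N'}\frac{M_{b_i}}{D_{b_i}}\Big)\prod_{i=1}^{N'}D_{b_i}.
\]
As in Appendix~\ref{app:red}, $D_b$ has no zeros in $|q|<1/\rho$. Put $f_b=\chi_0+N'D_0M_b/D_b$, evaluated at $q=\zeta/\rho$. No sum of $N'$ of these functions vanishes on $\D$. Moreover $f_b(0)=1$ and
\[
f_b(\rho)=D_0(1)\big(1+(N-N')\epsilon+N'b\big).
\]
Appendix~\ref{app:lower} uses only the differences of the final positions $\ln f_b(\rho)$, whose range tends to $\ln(1+N'B)$ as $\epsilon\to0$. This proves the first claim. For $m\ge1$ we have $1+N'B\ge(N'/N)N^m\ge(N')^m$. With $N^{o(1)}$ roles, some role is shared by $N'=N^{1-o(1)}$ OPs, and the second claim follows.\qed

\begin{thebibliography}{99}
\bibitem{Cho2015} B. Cho, K. Koufos, R. J\"antti, Z. Li, and M. A. Uusitalo, ``Spectrum allocation for multi-operator device-to-device communication,'' arXiv:1502.04186, 2015.
\bibitem{Cho2017} B. Cho, K. Koufos, R. J\"antti, and S.-L. Kim, ``Co-primary spectrum sharing for inter-operator device-to-device communication,'' arXiv:1611.02001, 2016.
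\bibitem{BBV} T. Bergstrom, L. Blume, and H. Varian, ``On the private provision of public goods,'' \emph{J. Public Econ.}, vol. 29, 1986.
\bibitem{Theocharis} R. D. Theocharis, ``On the stability of the Cournot solution on the oligopoly problem,'' \emph{Rev. Econ. Stud.}, vol. 27, 1960.
\bibitem{Fisher} F. M. Fisher, ``The stability of the Cournot oligopoly solution: The effects of speeds of adjustment and increasing marginal costs,'' \emph{Rev. Econ. Stud.}, vol. 28, 1961.
\bibitem{HM} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{Amer. Econ. Rev.}, vol. 93, 2003.
\bibitem{Toonsi} S. A. Toonsi and J. S. Shamma, ``Higher-order uncoupled learning dynamics and Nash equilibrium,'' arXiv:2506.10874, 2025.
\bibitem{Polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, no. 5, 1964.
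\bibitem{UPS} V. Ugrinovskii, I. R. Petersen, and I. Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' arXiv:2305.06593, 2023.
\bibitem{Wu} W. Wu, J. Chen, M. R. Jovanovi\'c, and T. T. Georgiou, ``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,'' arXiv:2409.19882, 2024.
\bibitem{Tannenbaum} A. Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol. 32, 1980.
\bibitem{KT} P. Khargonekar and A. Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 10, 1985.
\bibitem{ASS} Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, ``On lower and upper bounds for smooth and strongly convex optimization problems,'' arXiv:1503.06833, 2015.
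\bibitem{Ibrahim} A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas, ``Linear lower bounds and conditioning of differentiable games,'' arXiv:1906.07300, 2019.
\bibitem{Blondel} V. Blondel, \emph{Simultaneous Stabilization of Linear Systems}. Springer, 1994.
\bibitem{LV} I. Lestas and G. Vinnicombe, ``Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. SIAM, 2000.
\bibitem{Ahlfors} L. V. Ahlfors, \emph{Conformal Invariants: Topics in Geometric Function Theory}. McGraw-Hill, 1973.
\end{thebibliography}
\end{document}
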